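# Gaussian Noise Is Optimal for DP-SGD Above a Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) protects training records by adding noise to sums of clipped gradients over random batches. The noise is almost always Gaussian. Numerical searches have found better noise in low dimension, and it has been unclear how much such searches can gain for real models.

We show that they can gain almost nothing. In dimension $d$, any independent noise with noise multiplier at least $0.42$ is matched, up to an additive $\gamma$ in $\delta$, by Gaussian noise whose variance is larger by a factor $1+O((\varepsilon+\log(k/\gamma))/d)$. Here $k$ is the number of epochs. The bound is explicit and holds for every number of steps and every law of a record's participation. The threshold near $0.42$ is sharp, and it disappears for noise of bounded norm, where the truncated Gaussian is asymptotically optimal.

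We also find where Gaussian optimality ends. For Poisson sampling at rate $q\to0$ and few epochs, we determine the optimal noise level in every dimension. Gaussian noise attains it if and only if $d/\log(1/q)\to\infty$. Below that threshold a power-law noise is optimal. In one dimension its variance is $q^{2/3+o(1)}$, against order $1/\log(1/q)$ for the Gaussian.

## 1 Introduction

DP-SGD [1] repeatedly samples a batch, clips each gradient to unit norm, and releases the sum with added noise. Its privacy comes from the noise and from the secrecy of the batches. Gaussian noise makes this process easy to analyze, but that does not show that it is the best choice.

Sommer, Abfalterer, Zingg and Mohammadi [20] treated the noise distribution as something to optimize. They learned truncated one-dimensional noise under composition, with and without sub-sampling. Their results were close to the truncated Gaussian and sometimes better. For DP-SGD the learned shapes were not Gaussian. They had no way to bound their distance from the optimum, and they left the passage to many dimensions open.

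Later work proved optimality results for other criteria or for a single release [2, 3, 12, 21]. These do not settle the question for DP-SGD, where thousands of sub-sampled steps are composed and $\delta$ is tiny. An approximation error of order $1/d$ per step is then far too large. We give a comparison whose error in $\delta$ is exponentially small.

**Summary of contribution.**

- We prove that **Gaussian noise is optimal for DP-SGD** in high dimension, with explicit constants and with no assumption on the shape of the competing noise.
- We determine the **optimal noise in every dimension** for Poisson sampling with few epochs. There is a **transition at $d\asymp\log(1/q)$**.
- We show that **correlated noise** may also be taken conditionally Gaussian when the dimension is large.

**Contribution in detail.**

1. Any noise vectors $Z_1,\dots,Z_T$, however dependent, can be replaced by Gaussian vectors with almost the same lengths, at almost no cost in privacy (Theorem 4).
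2. Under a moment bound, the Gaussian scales can be made deterministic once the noise multiplier exceeds a constant. We find the exact constant for every moment (Theorem 5). Under a hard bound on the norm, the constant is zero (Corollary 6).
3. For $d$ of order $\log(1/q)$ or more, we give the leading constant of the optimal noise energy. For smaller $d$ we give its exponent (Theorem 7).
4. For a fixed number of steps, the replacement can preserve all inner products between noise vectors up to a small error (Theorem 8).

## 2 Background

This section defines the privacy of a noise process and recalls the worst case for Gaussian noise. Norms are Euclidean. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The Mills ratio
$$m(a)=\frac{\bar\Phi(a)}{\phi(a)}=\int_0^\infty e^{-at-t^2/2}\,dt$$
is decreasing and convex on $\mathbb R$.

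### 2.1 Differential Privacy

For distributions $P,Q$, let $H_\varepsilon(P\|Q)=\sup_A\,[P(A)-e^\varepsilon Q(A)]$. The *privacy curve* of the pair is $\max\{H_\varepsilon(P\|Q),H_\varepsilon(Q\|P)\}$, for $\varepsilon\ge0$. A mechanism is $(\varepsilon,\delta)$-differentially private if this is at most $\delta$ for all neighboring inputs.

### 2.2 Sub-sampling, Composition, and Additive Noise

**Definition 1 (Sampler and Noise Process).** A *sampler* is a distribution $\pi$ on $\{0,1\}^T$. A draw $x\sim\pi$ lists the steps in which a record takes part, and $k=\mathbb E\sum_t x_t$ is the number of epochs. A *noise process* is a random sequence $Z=(Z_1,\dots,Z_T)$ in $\mathbb R^d$, independent of $x$.

**Definition 2 (Privacy Curve of a Noise Process).** Fix a secret bit $b$. In step $t$, an adversary uses its coins and its past observations to choose $v_t$ with $\|v_t\|\le1$. It then observes
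$$Y_t=Z_t+b\,x_tv_t.$$
Let $\delta_Z(\varepsilon)$ be the supremum, over adversaries, of the privacy curve of the two views for $b=1$ and $b=0$.

This is the usual model behind DP-SGD accounting: gradients are arbitrary, all noisy sums are released, and one record is added or removed. It is exact whenever records are sampled independently of one another. In that case the adversary can simulate the other records, and their gradients may also be zero.

The model covers fixed batches, balls-and-bins sampling [8], and Poisson sampling. In Poisson sampling the $x_t$ are independent with mean $q$, so $k=qT$.

### 2.3 Worst-case Distributions for Gaussian Noise

Let $S=(S_1,\dots,S_T)$ be positive random scales, independent of $x$. In the *scalar experiment* one observes $S$ and
$$G_t=b\,x_t+S_tg_t,\qquad t=1,\dots,T,$$
where the $g_t$ are fresh standard normal variables. Its likelihood ratio is $\Lambda(\ell^*)$, where
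$$\ell_t^*=\frac{G_t-1/2}{S_t^2},\qquad \Lambda(\ell)=\sum_{x'\in\{0,1\}^T}\pi(x')\exp\Big(\sum_{t:\,x'_t=1}\ell_t\Big).\tag{1}$$
We denote its privacy curve by $\bar\delta_S$. The following reduction is standard.

**Lemma 3 (Scalar Reduction).** Let $\tilde Z_t=S_tN_t$, with fresh vectors $N_t\sim\mathcal N(0,I_d)$. Then $\delta_{\tilde Z}\le\bar\delta_S$, with equality if $S$ is deterministic.

For a deterministic vector $\sigma$, the curve $\bar\delta_\sigma$ is therefore that of ordinary DP-SGD with noise multipliers $\sigma_t$. It does not depend on $d$.

### 2.4 Utility

We measure the utility-loss by the mean of $\|Z_t\|$, its second moment, or a hard bound on it. The *noise multiplier* of general noise is $(\mathbb E\|Z_t\|^2/d)^{1/2}$. The *energy* of a process is $\frac1T\sum_t\mathbb E\|Z_t\|^2$.

## 3 Approach & Theoretic Results

We first replace arbitrary noise by Gaussian noise with random scales, and then remove the randomness of the scales. After that we treat low dimensions and correlated noise. All proofs are in the appendix.

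In Sections 3.1 and 3.2, $\lambda>0$ is a free parameter, and
$$d\ge2+32\lambda,\qquad d'=d-2-12\lambda.$$

### 3.1 Gaussian Replacement

**Theorem 4 (Gaussian Replacement).** Let $Z$ be any noise process, and put
$$S_t=\sqrt{\frac{\|Z_t\|^2+4}{d'}},\qquad \tilde Z_t=S_tN_t,$$
with fresh vectors $N_t\sim\mathcal N(0,I_d)$. For every sampler and every $\varepsilon\ge0$,
$$\delta_{\tilde Z}(\varepsilon)\le\bar\delta_S(\varepsilon)\le\delta_Z(\varepsilon)+k\,e^{\varepsilon-\lambda}.$$

The proof attacks $Z$ with independent random directions $v_t$. From the length of $Y_t$ and its angle to $v_t$, the adversary computes a score $\ell_t$. We couple these scores to the scalar experiment so that two properties hold.

- If the record is absent from step $t$, then $\ell_t=\ell_t^*$ exactly.
- If it is present, then $\ell_t\ge\ell_t^*$ except with probability $e^{-\lambda}$.

The function $\Lambda$ is nondecreasing in each coordinate for every sampler. Outside the rare failures, every discrepancy therefore helps the adversary. No error accumulates over the steps.

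### 3.2 Removing the Random Scales

For $1\le p<\infty$, let $a_p>0$ solve $p\,m(a)=a$, and put $c_p=1/(2a_p)$. Put $c_\infty=0$. Numerically, $c_1\approx0.665$, and $c_2$ is just below $0.42$.

**Theorem 5 (Optimality of Gaussian Noise).** Let $p\in[2,\infty]$. Suppose that, for constants $U_t$,
$$\mathbb E\big[\|Z_t\|^p\,\big|\,Z_1,\dots,Z_{t-1}\big]^{1/p}\le U_t\quad\text{almost surely}.$$
For $p=\infty$ this means $\|Z_t\|\le U_t$. Put
$$\sigma_t=\max\Big\{c_p,\ \sqrt{(U_t^2+4)/d'}\Big\}.$$
Then, for every sampler and every $\varepsilon\ge0$, independent noise $\mathcal N(0,\sigma_t^2I_d)$ has privacy curve
$$\bar\delta_\sigma(\varepsilon)\le\delta_Z(\varepsilon)+k\,e^{\varepsilon-\lambda}.$$
The same holds for $1\le p<2$ with $(U_t+2)^2$ in place of $U_t^2+4$. For every finite $p$, the statement is false if $c_p$ is replaced by a smaller constant.

For independent noise the hypothesis is an ordinary moment bound. The noise need not be symmetric, monotone or centered, and it need not have a density. The claim in the abstract is the case $p=2$, $\lambda=\varepsilon+\ln(k/\gamma)$.

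**Corollary 6 (Truncated Noise).** Let $Z$ be any noise process with $\|Z_t\|\le R$, and let $\sigma^2=(R^2+4)/d'$. Take independent noise $\mathcal N(0,\sigma^2I_d)$, conditioned on the ball of radius $\sigma(\sqrt d+\sqrt{2\lambda})$. Its privacy curve is at most $\delta_Z(\varepsilon)+3Te^{\varepsilon-\lambda}$.

The new radius is $(1+o(1))R$ when $R\to\infty$ and $1+\lambda=o(d)$. So in high dimension the truncated Gaussian is asymptotically the best noise of bounded norm.

### 3.3 Optimal Noise in Every Dimension

Consider Poisson sampling with $q\to0$ and fixed $\varepsilon>0$. Write $L=\ln(1/q)$ and $J=\ln(1/\delta)$. We assume
$$k\ge1,\qquad \ln k=o(L),\qquad \delta\to0,\qquad J=O(L).$$
This includes any fixed number of epochs with polynomially small $\delta$. The dimension may depend on $q$ in any way.

Let $D^*$ be the infimum of the energy over all noise processes with $\delta_Z(\varepsilon)\le\delta$. Let $D^G$ be the same infimum over i.i.d. isotropic Gaussian noise.

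**Theorem 7 (Optimal Noise Level).**

(a) In every dimension,
$$D^G=(1+o(1))\,d\,\frac{(\sqrt{L+J}+\sqrt J)^2}{2L^2}.$$

(b) If $L=O(d)$, then $D^*=(1+o(1))\rho^2$, where
$$\rho=\frac{\sqrt{q^{-2/d}-\delta^{2/d}}+\sqrt{1-\delta^{2/d}}}{q^{-2/d}-1}.$$

(c) If $d=o(L)$, then $D^*=q^{(2+o(1))/(d+2)}$.

The values in (b) and (c) are attained by i.i.d. noise with density proportional to
$$\max\{\|z\|,r\}^{-(d+\nu)},\tag{2}$$
for suitable $r>0$ and $\nu>2$. Moreover, $D^*/D^G\to1$ if and only if $d/L\to\infty$.

The noise (2) has a rare outer part. When $d$ is small, this part covers all possible gradients often enough to hide the few steps in which the record takes part. When $d\gg L$, there are too many directions to cover.

### 3.4 Correlated Noise

Matrix mechanisms [9] correlate the noise so that it cancels in running sums. Their loss depends on the Gram matrix $\Gamma_{st}=\langle Z_s,Z_t\rangle/d$, while Theorem 4 controls only its diagonal. The whole matrix can be kept if the dimension is large in terms of $T$.

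**Theorem 8 (Correlated Noise).** Fix $T$, $B$ and $\eta>0$. There is a sequence $\gamma_d\to0$ with the following property. For every noise process in $\mathbb R^d$ with $\mathbb E\|Z_t\|^2\le Bd$, there is a random matrix $\Sigma$ with $\Gamma\preceq\Sigma\preceq\Gamma+\eta I$ such that $\tilde Z\sim\mathcal N(0,\Sigma\otimes I_d)$ satisfies
$$\delta_{\tilde Z}(\varepsilon)\le\delta_Z(\varepsilon)+(1+e^\varepsilon)\gamma_d$$
for every sampler and every $\varepsilon\ge0$.

## 4 Evaluation

The numbers below come from evaluating the formulas of Section 3.

### 4.1 High Dimension

Take $\varepsilon\le8$, at most $100$ epochs, and $\lambda=40$. The additive error in $\delta$ is below $1.3\cdot10^{-12}$. Consider any independent noise with multiplier at least $1/2$. By Theorem 5, Gaussian noise matches it after multiplying the standard deviation by $\sqrt{(d+16)/(d-482)}$.

| Dimension $d$ | $10^4$ | $10^5$ | $10^6$ | $10^8$ |
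|---|---|---|---|---|
| Increase in standard deviation | 2.6% | 0.25% | 0.025% | 0.00025% |

These bounds hold for all sampling rates and all numbers of steps with $k\le100$.

### 4.2 The Transition

Theorem 7 gives the following limits of $D^*/D^G$.

| $d/\ln(1/q)$ | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| $\delta=q^{o(1)}$ | 0.075 | 0.31 | 0.58 | 0.90 | 0.99 |
| $\delta=q$ | 0.017 | 0.11 | 0.31 | 0.79 | 0.98 |

The first row is $u/(e^u-1)$ with $u=2L/d$.

## 5 Discussion

**One-dimensional gains.** Theorem 7(c) shows that optimizing scalar noise under sub-sampling can gain an unbounded factor. This gain does not carry over to large models. Sommer et al. [20] suggested using the learned scalar noise as the radius of a rotation-invariant vector, and left the analysis open. By Theorem 5, a radius of at most $500$ in dimension $10^8$ protects essentially no better than a Gaussian multiplier of about $0.05$.

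**Beyond additive noise.** Suppose step $t$ applies a randomized map $\mathcal M_t$ with fresh coins to the batch sum, and $\mathbb E\|\mathcal M_t(y)-y\|^2\le U_t^2$ for all $y$. Suppose also that the adversary may add an arbitrary offset to each sum. Then Theorem 5 with $p=2$ still applies.

To see this, use offsets $o_t\sim\mathcal N(0,\tau^2I_d)$ and subtract them from the outputs. For the non-adaptive attack in our proof, the resulting view is within total variation $\sqrt T/\tau$ of the view under the independent noise $\mathcal M_t(o_t)-o_t$. Now let $\tau\to\infty$.

**Limits of the results.** Our losses are Euclidean, and the adversary sees every noisy sum. We make no claim about coordinate-wise losses or about releasing only the final model. For dependent noise with only an unconditional moment bound, Theorem 4 applies, but the scales remain random. Theorem 8 is qualitative, and we do not know whether a dimension polylogarithmic in $T$ suffices there.

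## 6 Related Work

**Optimal noise.** For one scalar query, optimal or nearly optimal noise is known in several regimes [15, 16]. Cactus mechanisms [2] and their multidimensional version [3] minimize the Kullback–Leibler divergence, which governs very long compositions without sub-sampling. Rinberg et al. [18] found empirically that the Gaussian performs best among generalized Gaussians in private learning.

**High dimension.** The closest result is by Wei, Bienstock and Polychroniadou [21]. They show that the Gaussian mechanism is asymptotically optimal for a single release as the dimension grows, and they improve on it in low dimension. Earlier, Dong, Su and Zhang [12] proved a central limit theorem and a Cramér–Rao bound for high-dimensional noise. Theorems 4 and 5 are non-asymptotic and cover sub-sampling and arbitrarily long compositions.

**Noise floors.** Ertan and van Dijk [14] identified a noise floor of order $1/\sqrt{\ln T}$ for one epoch of Gaussian DP-SGD. Theorem 7(a) is of this type and is closely related to sparse mixture detection [13]. Parts (b) and (c) give the floor over all noise processes.

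**Borrowed tools.** Several ingredients come from earlier work.

- Random projections are close to Gaussian scale mixtures [10, 11].
- Random gradient directions and their angles are used in privacy auditing [4].
- Comparing scores by stochastic order is the idea behind least favorable pairs [17].
- Lemma 9(i) is a one-dimensional case of Caffarelli's contraction theorem [7].
- The case $p=2$, $\varepsilon'=0$ of Lemma 11 is the classical tangent argument for a pulsed jammer; see [5].
- The cone geometry in Theorem 7(b) follows Shannon [19].
- Lemma 12 treats rare bad outputs separately from moments, as the extended moments accountant of [20] does.

The new ingredient is the pointwise inequality of Lemma 10, together with the exact coupling that uses it.

## 7 Conclusion

For Euclidean losses and the usual noise multipliers, changing the distribution of independent noise cannot noticeably improve DP-SGD on large models. With Poisson sampling and few epochs, it helps exactly when the dimension is at most of order $\log(1/q)$, and a power-law noise is then optimal. The main remaining question is an equally precise comparison for correlated noise.

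## Appendix A: Gaussian Replacement (Full Proof)

Let $d\ge3$ and $n=d-2$. For a unit vector $v$ and $y\ne0$, define the *latitude*
$$\theta(y,v)=\arcsin\frac{\langle y,v\rangle}{\|y\|}.$$
Set $\theta(0,v)=\theta(e_1,v)$, where $e_1$ is a fixed unit vector.

For any fixed $y$ and uniform $v$, the latitude has density $f(\theta)\propto\cos^n\theta$ on $(-\pi/2,\pi/2)$. Let $F$ be its distribution function, and put $\zeta=\Phi^{-1}\circ F$, with $\zeta(\pi/2)=\infty$. The function $\zeta$ is odd, and $\zeta(\theta(y,v))$ is standard normal.

**Lemma 9 (Latitudes).**

(i) The derivative of $\zeta$ is at least $\sqrt n$.

(ii) For $\theta\ge0$, put $h(\theta)=(d-1)\ln\sec\theta$. Then
$$\bar\Phi\big(\sqrt{2h(\theta)}\big)\le1-F(\theta)\le e^{-h(\theta)}.$$

**Proof of Lemma 9.** (i) Fix $\theta$, and let $a=-(\ln f)'(\theta)/\sqrt n$. Since $(\ln f)''\le-n$, we have $f(\theta+t)\le f(\theta)e^{-a\sqrt n\,t-nt^2/2}$ for all real $t$. Integrating over $t>0$ and over $t<0$ gives, with $\zeta=\zeta(\theta)$,
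$$\phi(\zeta)m(\zeta)=1-F(\theta)\le\frac{f(\theta)m(a)}{\sqrt n},\qquad \phi(\zeta)m(-\zeta)=F(\theta)\le\frac{f(\theta)m(-a)}{\sqrt n}.$$
Use the first inequality if $a\ge\zeta$, and the second otherwise. As $m$ decreases, we get $f(\theta)/\phi(\zeta)\ge\sqrt n$. The left side is the derivative of $\zeta$.

(ii) Conditioned on a positive latitude, $h$ has density proportional to $e^{-h}(1-e^{-2h/(d-1)})^{-1/2}$. Its ratio to $e^{-h}$ decreases, and its ratio to $e^{-h}h^{-1/2}$ increases. So $h$ lies stochastically between half the square of a standard normal and a standard exponential. A positive latitude has probability $1/2$, and both bounds follow. ∎

Define
$$\mu(r)=\sqrt{\frac{d'}{r^2+4}},\qquad \ell(y,v)=\mu(\|y\|)\,\zeta(\theta(y,v))-\tfrac12\mu(\|y\|)^2.$$

**Lemma 10 (Shift Inequality).** Let $d\ge2+32\lambda$ and $\|v\|=1$. If $|\zeta(\theta(z,v))|\le\sqrt{2\lambda}$, then
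$$\ell(z+v,v)\ge\ell(z,v)+\mu(\|z\|)^2.$$

**Proof of Lemma 10.** If $z=0$, the left side is infinite. Otherwise, let $r_0,\theta_0$ be the norm and latitude of $z$, and let $r_1,\theta_1$ be those of $z+v$. Put
$$R_i=\sqrt{r_i^2+4},\quad u=\frac1{R_0}\le\frac12,\quad \tau=\sqrt{\frac{2\lambda}n}\le\frac14,\quad \kappa=\sqrt{1-6\tau^2}\le1-3\tau^2.$$
Then $\mu(r_i)=\kappa\sqrt n/R_i$. Let $t=\zeta(\theta_0)/\sqrt n$. By Lemma 9(i), $|\theta_0|\le|t|\le\tau$.

Adding $v$ gives $r_1\sin\theta_1=r_0\sin\theta_0+1$ and $r_1\cos\theta_1=r_0\cos\theta_0$. Hence $\sin(\theta_1-\theta_0)=\cos\theta_0/r_1>0$, so $\theta_1-\theta_0\ge\cos\theta_0/r_1$. By Lemma 9(i) again,
$$\zeta(\theta_1)\ge\sqrt n\,\Big(t+\frac{\cos\theta_0}{r_1}\Big).$$
Substitute this into the claim and multiply by $R_1^2/(\kappa n)$. It remains to show
$$\frac{R_1}{r_1}\cos\theta_0\ \ge\ \frac\kappa2\Big(1+\frac{R_1^2}{R_0^2}\Big)+t\,\frac{R_1}{R_0+R_1}\cdot\frac{R_1^2-R_0^2}{R_0}.\tag{3}$$

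We have $|R_1^2-R_0^2|=|1+2r_0\sin\theta_0|\le1+2\tau R_0$. Therefore
$$\frac{R_1^2}{R_0^2}\le1+u^2+2\tau u\le\frac32,\qquad \frac{R_1}{R_0+R_1}\le\frac35.$$
The right side of (3) is thus at most
$$1-3\tau^2+\tfrac12u^2+\tau u+\tfrac35\tau(u+2\tau).$$

For the left side,
$$\frac{R_1}{r_1}=\Big(1-\frac4{R_1^2}\Big)^{-1/2}\ge1+\frac2{R_1^2}\ge1+\frac43u^2,\qquad \cos\theta_0\ge1-\frac{\tau^2}2\ge\frac{31}{32}.$$
So the left side is at least $1-\tfrac12\tau^2+\tfrac54u^2$.

The difference of the two sides is at least $\tfrac34u^2-\tfrac85\tau u+\tfrac{13}{10}\tau^2$. This is nonnegative, since $(8/5)^2<4\cdot\tfrac34\cdot\tfrac{13}{10}$. ∎

**Proof of Theorem 4.** The first inequality is Lemma 3. For the second, the adversary chooses independent uniform unit vectors $v_t$ and computes $\ell_t=\ell(Y_t,v_t)$.

Put $g_t=\zeta(\theta(Z_t,v_t))$. Conditioned on $(Z,x)$, these are independent standard normal variables. They are therefore independent of $(S,x)$, and $S$ together with $G_t=bx_t+S_tg_t$ is a copy of the scalar experiment. Since $1/S_t=\mu(\|Z_t\|)$, equation (1) gives
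$$\ell_t^*=\ell(Z_t,v_t)+b\,x_t\,\mu(\|Z_t\|)^2.$$

If $bx_t=0$, then $\ell_t=\ell_t^*$. If $bx_t=1$ and $|g_t|\le\sqrt{2\lambda}$, then $\ell_t\ge\ell_t^*$ by Lemma 10. Also $\Pr[|g_t|>\sqrt{2\lambda}]\le e^{-\lambda}$.

It follows that $\Lambda(\ell)=\Lambda(\ell^*)$ when $b=0$. When $b=1$, we have $\Lambda(\ell)\ge\Lambda(\ell^*)$ except with probability $ke^{-\lambda}$. Writing $P_b$ for probability under $b$,
$$P_1[\Lambda(\ell^*)>e^\varepsilon]-e^\varepsilon P_0[\Lambda(\ell^*)>e^\varepsilon]\le P_1[\Lambda(\ell)>e^\varepsilon]-e^\varepsilon P_0[\Lambda(\ell)>e^\varepsilon]+ke^{-\lambda},$$
$$P_0[\Lambda(\ell^*)<e^{-\varepsilon}]-e^\varepsilon P_1[\Lambda(\ell^*)<e^{-\varepsilon}]\le P_0[\Lambda(\ell)<e^{-\varepsilon}]-e^\varepsilon P_1[\Lambda(\ell)<e^{-\varepsilon}]+ke^{\varepsilon-\lambda}.$$
The left sides are the two divergences whose maximum is $\bar\delta_S(\varepsilon)$. The events on the right are determined by the adversary's view, so each right side is at most $\delta_Z(\varepsilon)+ke^{\varepsilon-\lambda}$. ∎

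## Appendix B: Other Proofs

**Proof of Lemma 3.** Given $S_t$, $G_t$ and the adversary's vector $v_t$, output
$$G_tv_t+S_t(I-v_tv_t^\top)^{1/2}N_t'$$
with a fresh $N_t'\sim\mathcal N(0,I_d)$. Conditioned on $S$, $x$ and the past, this has law $\mathcal N(bx_tv_t,S_t^2I_d)$. So the view is a post-processing of the scalar experiment. If $S$ is deterministic, playing a fixed unit vector recovers that experiment. ∎

### B.1 Removing the Random Scales

For $s>0$, let $X_s=\exp(g/s-1/(2s^2))$ with $g$ standard normal. Then $\mathbb EX_s=1$. For real $\varepsilon'$, a Gaussian integral (see [6]) gives
$$\Delta(s):=\mathbb E(X_s-e^{\varepsilon'})_+=\Phi\Big(\frac1{2s}-\varepsilon's\Big)-e^{\varepsilon'}\bar\Phi\Big(\frac1{2s}+\varepsilon's\Big).$$

**Lemma 11 (Random Scales).** Let $p\in[1,\infty]$ and $\sigma\ge c_p$. If $S>0$ has $L_p$ norm at most $\sigma$, then $\mathbb E\Delta(S)\ge\Delta(\sigma)$ for every real $\varepsilon'$.

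**Proof of Lemma 11.** Write $a=1/(2s)$. We have $e^{\varepsilon'}\phi(a+\varepsilon's)=\phi(a-\varepsilon's)$, which gives $\Delta'(s)=-\phi(a-\varepsilon's)/s^2<0$. This settles $p=\infty$.

For finite $p$, let $\psi(y)=1-\Delta(y^{1/p})$, with $\psi(0)=0$. At $y=s^p$,
$$\psi'(y)=p^{-1}s^{-1-p}\phi(a-\varepsilon's).$$
Up to an additive constant, its logarithm is $-(1+p)\ln s-1/(8s^2)-\varepsilon'^2s^2/2$. This is strictly concave in $\ln s$ and tends to $-\infty$ at both ends. So $\psi$ is increasing, strictly convex on some interval $[0,y_1]$, and concave afterwards.

At $s=\sigma\ge c_p$ we have $m(a)\ge a/p$. Convexity of $m$ gives, at $y=\sigma^p$,
$$\psi(y)=\phi(a-\varepsilon's)\big[m(a-\varepsilon's)+m(a+\varepsilon's)\big]\ge\frac{2a}p\,\phi(a-\varepsilon's)=y\psi'(y).\tag{4}$$
This is impossible on $(0,y_1]$, so $\sigma^p>y_1$. The tangent at $\sigma^p$ therefore lies above $\psi$ on $[y_1,\infty)$. By (4) it also does so at $0$, and hence on $[0,y_1]$ by convexity. Taking expectations gives $\mathbb E\psi(S^p)\le\psi(\sigma^p)$. ∎

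**Proof of Theorem 5.** Take $S$ from Theorem 4. Conditioned on $S_1,\dots,S_{t-1}$, the $L_p$ norm of $S_t$ is at most $\sigma_t$. For $p\ge2$ this is Minkowski's inequality in $L_{p/2}$. For $p<2$, use $\sqrt{r^2+4}\le r+2$. By Theorem 4, it suffices to show $\bar\delta_\sigma\le\bar\delta_S$.

Work under $b=0$, and put $W_t=e^{\ell_t^*}$. Given $S$, these variables are independent, and $W_t$ has the law of $X_{S_t}$. The two divergences defining $\bar\delta_S$ are $\mathbb E(\Lambda-e^\varepsilon)_+$ and $\mathbb E(1-e^\varepsilon\Lambda)_+$.

As a function of a single $W_t$, each integrand is the positive part of an affine function. On $(0,\infty)$, such a function is an affine function plus a nonnegative multiple of $(W_t-e^{\varepsilon'})_+$, for some real $\varepsilon'$.

Replace $W_T,W_{T-1},\dots,W_1$, in this order, by independent copies of $X_{\sigma_T},\dots,X_{\sigma_1}$. When replacing $W_t$, condition on all earlier scales and on all the other current variables. The conditional mean of $W_t$ is $1$, so the affine part is unchanged. By Lemma 11, the other part does not increase. This proves $\bar\delta_\sigma\le\bar\delta_S$.

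For sharpness, suppose a constant $c<c_p$ worked, and choose a positive $\sigma\in(c,c_p)$. Take $T=1$, $x_1=1$ and $\varepsilon=\varepsilon'=0$. Now $m(a)<a/p$, so (4) is strictly reversed and $\psi(y)/y$ is increasing at $\sigma^p$. Choose $y>\sigma^p$ with $(\sigma^p/y)\psi(y)>\psi(\sigma^p)$.

Use noise $\mathcal N(0,y^{2/p}I_d)$ with probability $\sigma^p/y$, and zero noise otherwise. Then
$$\delta_Z(0)\le1-(\sigma^p/y)\psi(y)<\bar\delta_\sigma(0),$$
with a gap that does not depend on $d$. Also $(\mathbb E\|Z_1\|^p)^{1/p}/\sqrt d\to\sigma$. Taking $\lambda=\sqrt d$ and $d\to\infty$ gives a contradiction. ∎

**Proof of Corollary 6.** Apply Theorem 5 with $p=\infty$. By Gaussian concentration, a standard normal vector has norm above $\sqrt d+\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$. So truncation changes each view by at most $Te^{-\lambda}$ in total variation. It changes the privacy curve by at most $(1+e^\varepsilon)Te^{-\lambda}$. Finally, $k\le T$. ∎

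### B.2 Optimal Noise in Every Dimension

**Lemma 12 (Accounting).** Consider Poisson sampling with $k\ge1$, and i.i.d. noise with a positive density $p_Z$. Let $M\ge1$ satisfy $\alpha:=(kqM)^{-1/2}\ge2$. Suppose that
$$\Pr\big[p_Z(Z_1)>M\,p_Z(Z_1+v)\big]\le\beta\qquad\text{for all }\|v\|\le1.$$
Then $\delta_Z(\varepsilon)\le e^\varepsilon k\beta+e^{6-(\alpha-1)\varepsilon}$.

**Proof of Lemma 12.** Let $P$ be the noise law and $P_v$ its shift by $v$. Given the past, $Y_t$ has law $P$ if $b=0$, and law $(1-q)P+qP_{v_t}$ if $b=1$.

Remove from $P_v$ the part where $dP_v/dP>M$, and redistribute that mass according to $P$. The resulting law $Q_v$ is within total variation $\beta$ of $P_v$, and $dQ_v/dP\le M+1$. Using $Q_v$ instead of $P_v$ changes the view for $b=1$ by at most $Tq\beta=k\beta$. This accounts for the first term.

The modified likelihood ratio is $\Lambda'=\prod_t(1+A_t)$, where $A_t=q(dQ_{v_t}/dP-1)$. Under $b=0$ and given the past,
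$$\mathbb EA_t=0,\qquad \mathbb EA_t^2\le q^2M,\qquad |A_t|\le qM\le\frac1{2\alpha}.$$
For $a=\pm\alpha$, Taylor's theorem gives
$$(1+A_t)^a\le1+aA_t+\tfrac34e^2\alpha^2A_t^2\le1+aA_t+6\alpha^2A_t^2.$$
Hence $\mathbb E(\Lambda')^{\pm\alpha}\le\exp(6\alpha^2Tq^2M)=e^6$. The two divergences are at most $\mathbb E[\Lambda';\Lambda'>e^\varepsilon]\le e^{6-(\alpha-1)\varepsilon}$ and $\Pr[\Lambda'<e^{-\varepsilon}]\le e^{6-\alpha\varepsilon}$. ∎

**Proof of Theorem 7.** We first set up two tools that serve all three parts.

For the upper bounds, we use Lemma 12 with
$$M=\frac1{kqL^4},\qquad \beta=\frac{\delta}{2e^\varepsilon k}.$$
Then $\ln M=L-o(L)$, $\ln(1/\beta)=J+o(L)$, and $\alpha=L^2$. Since $J=O(L)$, the lemma gives $\delta_Z(\varepsilon)\le\delta$ for small $q$ whenever its hypothesis holds.

For the lower bounds, let $Z$ have energy at most $D>0$. Fix $\eta\in(0,1)$ and put $r^2=D/(1-\eta)$. By Markov's inequality, the number $K$ of steps with $\|Z_t\|\le r$ has mean at least $\eta T$. Suppose that, given $Z$ and $b=1$, each such step independently triggers a test with probability at least $q\gamma$, where $\gamma\le1$. By concavity in $K$, the test fires with probability at least
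$$\mathbb E\big[1-(1-q\gamma)^K\big]\ge\eta(1-e^{-k\gamma})\ge\eta\gamma/2.\tag{5}$$

*Preparation for (b).* Here $d\to\infty$. Put
$$\omega=\sqrt{L/d}=O(1),\qquad s=\sqrt{1-\delta^{2/d}}=O(\omega),\qquad y=q^{-2/d}-1=\Theta(\omega^2).$$
Then $1/\rho=\sqrt{y+s^2}-s=\Theta(\omega)$ is the positive root of $w^2+2sw=y$. Replacing $s$ by $s+o(\omega)$ and $y$ by $(1+o(1))y$ changes this root by a factor $1+o(1)$. Moreover, for $\theta_0\ge0$,
$$h(\theta_0)=J+o(L)\quad\Longrightarrow\quad\sin\theta_0=s+o(\omega),\tag{6}$$
because $\sin^2\theta_0=1-e^{-2h(\theta_0)/(d-1)}=s^2+o(\omega^2)$.

*Upper bound in (b).* Choose $\theta_0$ with $h(\theta_0)=\ln(1/\beta)$. Use the noise (2) with $\nu=\sqrt d$, and with $r$ defined by
$$1+\frac{2\sin\theta_0}r+\frac1{r^2}=M^{2/(d+\nu)}.$$
The right side is $1+(1+o(1))y$, so $r=(1+o(1))\rho$ by (6).

Fix $\|v\|\le1$. By Lemma 9(ii), a noise vector $z$ satisfies $\langle z,v\rangle\le\|z\|\sin\theta_0$ except with probability $\beta$. On that event, with $\bar r=\max\{\|z\|,r\}$,
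$$\max\{\|z+v\|,r\}^2\le\bar r^2+2\bar r\sin\theta_0+1\le\bar r^2M^{2/(d+\nu)}.$$
So Lemma 12 applies. Beyond $r$, the norm of the noise has a Pareto law of index $\nu$. The energy is therefore at most $r^2\nu/(\nu-2)=(1+o(1))\rho^2$.

*Lower bound in (b).* Take $r$ as in (5). Choose $\theta_0>0$ with $1-F(\theta_0)=4\delta/\eta$. Lemma 9(ii) gives $h(\theta_0)=J+o(L)$. Define $\theta_1$ by $\tan\theta_1=\tan\theta_0+\sec\theta_0/r$, so that
$$\sec^2\theta_1=\sec^2\theta_0\,\Big(1+\frac{2\sin\theta_0}r+\frac1{r^2}\Big).\tag{7}$$
If $\|z\|\le r$ and $\theta(z,v)\ge\theta_0$, then $\theta(z+v,v)\ge\theta_1$.

The adversary plays independent uniform unit vectors, and tests whether some $Y_t$ has latitude at least $\theta_1$. By (5), the test fires with probability at least $2\delta$ when $b=1$. When $b=0$, it fires with probability at most $Te^{-h(\theta_1)}$.

Privacy therefore forces $\delta\le e^\varepsilon Te^{-h(\theta_1)}$. Since $\ln T=L+o(L)$, we get $h(\theta_1)-h(\theta_0)\le L+o(L)$. By (7),
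$$\frac{2\sin\theta_0}r+\frac1{r^2}\le(1+o(1))y.$$
With (6), this gives $D\ge(1-\eta-o(1))\rho^2$. Now let $\eta\to0$.

*Part (a).* For noise $\mathcal N(0,\sigma^2I_d)$, the log-ratio in Lemma 12 is $g\|v\|/\sigma+\|v\|^2/(2\sigma^2)$, with $g$ standard normal. The hypothesis of the lemma holds for
$$\frac1\sigma=\sqrt{2\ln(M/\beta)}-\sqrt{2\ln(1/\beta)}.$$
This gives the upper bound. By Lemma 3, $D^G/d$ does not depend on $d$. It is at least $D^*/d$, so (b) with $d=\lceil L^2\rceil$ gives the matching lower bound.

*Upper bound in (c).* Use (2) with $\nu=2+\eta$ and $(1+1/r)^{d+\nu}=M$. The ratio in Lemma 12 is then always at most $M$. We have $\ln(1/r)=(1+o(1))L/(d+\nu)\to\infty$, and the energy is at most $r^2(2+\eta)/\eta$. Let $\eta\to0$.

*Lower bound in (c).* Take $\eta=1/2$ in (5), so $r^2=2D$. We may assume $r\le1/4$, since the claimed bound tends to zero. The adversary draws each $v_t$ uniformly from the shell $1/2\le\|v\|\le1$, and tests whether $\|Y_t-v_t\|\le r$ for some $t$. By (5) with $\gamma=1$, the test fires with probability at least $1/4$ when $b=1$.

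When $b=0$, step $t$ can trigger only if $\|Z_t\|\ge1/4$. Given $Z_t$, it does so with probability at most $2r^d$, because the shell has at least half the volume of the unit ball. By Markov's inequality, the test fires with probability at most $32TDr^d=16Tr^{d+2}$. Privacy gives
$$\tfrac14\le16e^\varepsilon Tr^{d+2}+\delta.$$
Hence $r^{d+2}\ge q^{1+o(1)}$, which proves (c).

*The threshold.* Put $u=2L/d$ and $w=2J/d$. Part (a) reads $D^G=(1+o(1))(\sqrt{u+w}+\sqrt w)^2/u^2$. We distinguish three cases.

- If $u\to0$, then $w\to0$, and (b) gives $D^*/D^G\to1$.
- If $u$ tends to a positive constant, put $c=(e^u-1)/u>1$. Then $e^u-e^{-w}\le c(u+w)$ and $1-e^{-w}\le cw$. So (b) gives $D^*/D^G\le1/c+o(1)$.
- If $u\to\infty$, then (a) and (c) give $D^*/D^G\to0$.

Passing to subsequences completes the proof. ∎

### B.3 Correlated Noise

**Proof of Theorem 8.** Assume $d\ge T$. Round every entry of $\Gamma$ to the nearest point of one grid, with spacing $\eta/(2T)$ and a uniformly random offset. Add $(\eta/2)I$ to obtain $\Sigma$. The rounding error has operator norm at most $\eta/4$, so
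$$(\eta/4)I\preceq\Sigma-\Gamma\preceq(3\eta/4)I.$$

The *open game in dimension $j$* is the game of Definition 2 with noise $\mathcal N(0,\Sigma\otimes I_j)$, in which the leading $t\times t$ block of $\Sigma$ is revealed together with $Y_t$. Revealing it can only help the adversary. We simulate the open game in dimension $d$ in two stages.

*From dimension $T$ to dimension $d$.* Let $C$ be the inverse of the lower triangular Cholesky factor of $\Sigma$. Its first $t$ rows are known after step $t$. The observations are therefore equivalent to
$$\sum_{s\le t}C_{ts}Y_s=b\sum_{s\le t}C_{ts}x_sv_s+N_t,$$
with independent standard normal vectors $N_t$.

Maintain orthonormal vectors $e_1,\dots,e_t$ whose span contains $v_1,\dots,v_t$. Play the coordinates of $v_t$ in the game of dimension $T$. Place the first $t$ coordinates of its transformed observation on $e_1,\dots,e_t$, and fill the orthogonal complement with fresh standard normal noise. This simulates the open game in dimension $d$ exactly.

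*From the real game to dimension $T$.* Draw a uniform $T\times d$ matrix $V$ with orthonormal rows. To play $u_t\in\mathbb R^T$, submit $V^\top u_t$. With $\xi_t=VZ_t$, the adversary learns
$$VY_t=\xi_t+bx_tu_t,\qquad (I-V^\top V)Y_t=(I-V^\top V)Z_t.$$
The second quantity reveals, block by block, the matrix $\Gamma'$ with entries $\Gamma_{st}-\langle\xi_s,\xi_t\rangle/d$.

The adversary forms $\Sigma'$ from $\Gamma'$ by the same rounding rule. To the vectors $VY_t$ it adds noise $\xi'\sim\mathcal N(0,(\Sigma'-\Gamma')\otimes I_T)$, which can be generated step by step. The pair $(\Sigma',\xi+\xi')$ does not depend on $b$, on $x$ or on the vectors played. It remains to compare this pair with $(\Sigma,\mathcal N(0,\Sigma\otimes I_T))$.

We have $\mathbb E\|\Gamma-\Gamma'\|_{\mathrm{op}}\le T^2B/d$. Because the grid offset is uniform, $\Sigma'=\Sigma$ with probability $1-o(1)$. Both $\Sigma'-\Gamma'$ and $\Sigma-\Gamma$ are at least $(\eta/4)I$. So changing the covariance of $\xi'$ to $(\Sigma-\Gamma)\otimes I_T$ costs $o(1)$ in total variation.

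Finally, given $Z$, the matrix with rows $\xi_t$ has the law of $\Gamma^{1/2}\sqrt d\,O$, where $O$ is the upper left $T\times T$ block of a uniform orthogonal $d\times d$ matrix. For fixed $T$, the matrix $\sqrt d\,O$ converges in total variation to a matrix of independent standard normal entries [10]. After this last replacement, $\xi+\xi'$ has conditional law $\mathcal N(0,\Sigma\otimes I_T)$.

All these errors are bounded in terms of $T$, $B$, $\eta$ and $d$. Call their sum $\gamma_d$. Each view is simulated to within $\gamma_d$ in total variation, which proves the theorem. ∎
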